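\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
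\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Curvature Dependence and the Value of a Known Horizon\\ in Contextual Queueing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual queueing bandit, a scheduler learns a $d$-dimensional logistic service model for $K$ servers while trying to keep a queue short.
The optimal queue length regret decays as $T^{-1/2}$, but the known bounds with this rate carry a factor $\kappa^3$ or more, where the inverse curvature $\kappa$ is exponential in the parameter norm.
We determine how far this dependence can be reduced.
Let $H=\min\{dK,d^2\sqrt\kappa\}$.
We give a three-phase algorithm with regret $\tO(d/\sqrt T+H/T)$ once $T$ exceeds $H+d^2$ by a polylogarithmic factor.
For $d\ge\log^2\kappa$ and sufficiently many servers, we prove that both terms are necessary up to logarithmic factors, and that every policy has regret $\Omega(T)$ until $T=\widetilde\Omega(d^2\sqrt\kappa)$.
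For general $K$, the bounds match up to factors polynomial in $d$.
We also show that knowledge of the horizon is essential.
With $K\approx\kappa^{1/3}$ and polylogarithmic $d$, every horizon-independent policy exceeds the minimax regret at some time $t$ by a factor $\widetilde\Omega(\kappa^{1/6})\ge\widetilde\Omega(t^{1/4})$.
\end{abstract}

\section{Introduction}

Service platforms often route each job to one of many servers without knowing which server suits it.
The scheduler has to learn this from its own successes and failures, and every failed attempt leaves a job waiting.
Queueing bandits model this problem \citep{krishnasamy}.
Their contextual version \citep{bkl} lets the success probability be a logistic function of job-server features.
A policy is judged by its queue length regret, the expected number of extra jobs it holds at time $T$ compared with a scheduler that knows the model.

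\citet{cutoff} proved that this regret has order $T^{-1/2}$, up to logarithms, using an algorithm that stops exploring shortly before $T$.
\citet{wise} then obtained the same exponent with an anytime algorithm.
The two upper bounds grow as $\kappa^3$ and $\kappa^5$, where $\kappa\approx e^S$ and $S$ bounds the norm of the parameter.
The lower bounds in these papers do not grow with $\kappa$.

This leaves two questions.
The first, posed by \citet{cutoff}, is the correct dependence on $d$ and $\kappa$.
The second is whether an exploration cutoff has any real advantage, given that the exponent $1/2$ can be reached without one.

We answer both for fixed arrival rate and traffic slackness.
\begin{itemize}
\item We give an algorithm with regret $\tO(d/\sqrt T+H/T)$, where $H=\min\{dK,d^2\sqrt\kappa\}$ (Theorem~\ref{thm:upper}). It needs no feature diversity. The square root comes from a geometric count of the rounds in which an optimistic learner chooses a very poor server.

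\item We prove lower bounds that match when there are many servers or when $d$ is of order $\log^2\kappa$ (Theorem~\ref{thm:lower}). In these cases the minimax regret grows linearly until $T\approx H$, and falls to $\tO(1)$ after $T$ increases by only a polylogarithmic factor.

\item In particular, the guarantee of \citet{cutoff} remains achievable with $\kappa$ replaced by $\kappa^{1/4}$, and with no smaller power. This holds both for its coefficient and for the horizon at which it begins to apply (Remark~\ref{rem:match}).

\item We prove a trade-off between the regret at time $T$ and the regret at earlier times (Theorem~\ref{thm:tradeoff}). It implies a polynomial separation between policies that know $T$ and policies that do not (Corollary~\ref{cor:anytime}).
\end{itemize}

\section{Preliminaries}

We use the model of \citet{cutoff}.

\subsection{Model}

A single queue starts empty.
At the start of round $t$ it holds a multiset $\mathcal X_t$ of job contexts, and $Q(t)=|\mathcal X_t|$.
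If $Q(t)>0$, the policy makes one \emph{attempt}: it picks $x_t\in\mathcal X_t$ and a server $a_t\in[K]$.
The job departs, written $D(t)=1$, with probability $f(x_t,a_t)$, where
\[
f=f_{\theta^*},\qquad f_\theta(x,a)=\mu(\ip{\phi(x,a)}{\theta}),\qquad \mu(z)=1/(1+e^{-z}).
\]
The feature map $\phi$ takes values in $\R^d$ and is known, while $\theta^*$ is unknown.
If $Q(t)=0$, then $D(t)=0$ and nothing is observed.
After the attempt, a job arrives with probability $\lambda$, independently of the past.
With arrival indicator $A(t)$, we have $Q(t+1)=Q(t)-D(t)+A(t)$.
We write $p(x)=\max_a f(x,a)$.

\subsection{Oracle policy and queue length regret}

The oracle always picks a pair maximizing $f$ in its own queue, whose length is $Q^*(t)$.
The regret of a policy $\pi$ on an instance $\nu$ is $R_T(\pi;\nu)=\E[Q(T)-Q^*(T)]$.
Let $g_t=\max_{x\in\mathcal X_t}p(x)-f(x_t,a_t)$, with $g_t=0$ if the queue is empty.

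The next lemma combines the optimality of the $c\mu$ rule \citep{bvw} with the last-round comparison of \citet{cutoff}.
Its proof, in Appendix~\ref{app:aux}, does not use the logistic form of $f$.

\begin{lemma}\label{lem:oracle}
Every policy, including one that knows $f$, satisfies $R_{t+1}\ge\E[g_t]\ge0$ for all $t\ge1$.
\end{lemma}

\subsection{Assumptions}

\begin{assumption}\label{ass:norm}
All features have Euclidean norm at most $1$, and $\theta^*\in\Theta=\{\theta:\norm\theta\le S\}$ for a known $S\ge1$.
\end{assumption}

\begin{assumption}\label{ass:slack}
Arriving contexts are i.i.d.\ with law $\mathcal D$, and every context satisfies $p(x)\ge m$, where $m=\lambda+\eps<1$ and $\lambda,\eps>0$.
\end{assumption}

The inverse curvature of this class is $\kappa=1/\dot\mu(S)\in[e^S,4e^S]$.
Let $\cC$ be the set of instances satisfying both assumptions for given $d,K,S,\lambda,\eps$, and put
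\[
R_T^*=\inf_\pi\sup_{\nu\in\cC}R_T(\pi;\nu).
\]
Here the policy may depend on $T$.
Let $\cC_0\subseteq\cC$ consist of the instances that also satisfy the feature diversity assumption of \citet{cutoff},
\[
\E_{x\sim\mathcal D}\Big[\frac1K\sum_{a}\phi(x,a)\phi(x,a)^{\mathsf T}\Big]\succeq\sigma_0^2 I,\qquad\text{with }\sigma_0^2=\frac1{8d}.
\]
No instance can have $\sigma_0^2>1/d$.

Throughout, $c$ and $C$ are positive constants that depend only on $\lambda$ and $\eps$ and may change between occurrences.
We set $\iota=S+\log T$.
Tildes hide such constants and powers of $\iota$, that is, powers of $\log(\kappa T)$.

\section{Improved queue length regret via checkpoint replay}

\subsection{Motivation and comparison with previous works}

On $\cC_0$, the bound of \citet{cutoff} is $\tO((d^4\kappa+d^3\kappa^3)/\sqrt T)$, and it applies from $T=\widetilde\Theta(d^3+d^2\kappa^2)$.
The anytime bound of \citet{wise}, which assumes only an average load condition, is $\tO(d\kappa^5/\sqrt T)$ for large $T$.

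Three observations lead to a smaller dependence on $\kappa$.
First, servers with logit near $-S$ are nearly uninformative, but they need not be estimated.
An optimistic learner chooses servers with logit much below $-S/2$ only $\tO(d\sqrt\kappa)$ times.
Second, when $K$ is small, random exploration before a cutoff identifies poor servers at a cost proportional to $K$.
Third, a job that is hard to route may need very many attempts, so it should not be allowed to block other jobs.

\subsection{Proposed algorithm}

Say that there are \emph{few servers} if $K\le d\sqrt\kappa$, and \emph{many servers} otherwise.
Let $\cN\subseteq\Theta$ be a $1/T$-net of size at most $(1+2ST)^d$, and set
\[
\beta=2\log(|\cN|T^4)+2,\qquad n=\lfloor\lambda\eps T/300\rfloor,\qquad L=\lceil 8\log(T)/m\rceil .
\]
Note that $\beta\le Cd\iota$.
We use two kinds of learner.
Each keeps its own observations, whose log-likelihood we denote by $\ell(\theta)$.

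A \emph{UCB learner} receives a context $x$ and a nonempty set of servers.
It maximizes $f_\theta(x,a)$ over $a$ in that set and over
\begin{equation}\label{eq:conf}
\{\theta\in\Theta:\ \ell(\theta)\ge\max\nolimits_\Theta\ell-\beta\}.
\end{equation}
It returns the maximizing server and the maximum value $U$.

A \emph{rescue learner} serves a given job until it departs and records every attempt.
With many servers, it chooses each attempt as a UCB learner on $[K]$.
With few servers, it forms the mixture prediction
\begin{equation}\label{eq:mix}
\sum_{\theta\in\cN}e^{\ell(\theta)}f_\theta(x,a)\Big/\sum_{\theta\in\cN}e^{\ell(\theta)} .
\end{equation}
It then uses a server maximizing this prediction with probability $1/2$, and a uniformly random server otherwise.

\begin{algorithm}[t]
\caption{CQB-Replay}\label{alg}
\begin{algorithmic}[1]
\Statex Jobs are numbered in order of arrival. Jobs $1,\dots,2n$ are \emph{training jobs}. They are served one at a time, in order, before any other job.
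\Statex \textbf{Phase 1: random exploration}
\State Give each of jobs $1,\dots,n$ one attempt on a uniformly random server. Complete those that fail with a single rescue learner.
\State Let $\widetilde\theta$ maximize over $\Theta$ the likelihood of these $n$ first attempts.
\State With few servers, set $\cS(x)=\{a:f_{\widetilde\theta}(x,a)\ge\max_{a'}f_{\widetilde\theta}(x,a')-m/4\}$. Otherwise set $\cS(x)=[K]$.
\Statex \textbf{Phase 2: UCB with checkpoints}
\State Start a new UCB learner $\mathsf U$ and a new rescue learner $\mathsf R$.
\For{$i=1,\dots,n$}
\State Store the states of $\mathsf U$ and $\mathsf R$ as checkpoint $i$. Let $x$ be the context of job $n+i$.
\State \label{ln:a}Obtain $(a,U)$ from $\mathsf U$ on $\cS(x)$, and give the job the score $\widehat p=\max\{U,m\}$.
\State Make up to $L$ attempts on server $a$. Add only the first outcome to $\mathsf U$.
\State \label{ln:b}If all $L$ attempts fail, complete the job with $\mathsf R$.
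\EndFor
\Statex \textbf{Phase 3: replay}
\State Each later job receives a private copy of an independent, uniformly chosen checkpoint. Its score and servers follow lines \ref{ln:a}--\ref{ln:b} with that copy.
\State Call such a job \emph{old} once it has failed $L$ times. In each round, serve the highest-scoring job that is not old, breaking ties by arrival order. If all jobs are old, serve the latest arrival.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines these learners.
The three-phase layout with an exploration cutoff follows \citet{cutoff}.
Replaying a random checkpoint is a form of online-to-batch conversion \citep{ccg}.
We make no claim of computational efficiency.

\begin{theorem}\label{thm:upper}
Let $H=\min\{dK,d^2\sqrt\kappa\}$. There is a constant $C$ such that, whenever $T\ge C\iota^{12}(H+d^2)$, Algorithm~\ref{alg} satisfies on every instance in $\cC$
\[
R_T\le C\iota^9\Big(\frac d{\sqrt T}+\frac HT\Big).
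\]
\end{theorem}

\subsection[Proof of the upper bound]{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We need two lemmas, both proved in Appendix~\ref{app:upper}.
Write
\[
h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .
\]
The first lemma is deterministic, and its second part is the source of $\sqrt\kappa$.

\begin{lemma}\label{lem:count}
Consider a sequence of at most $T$ pairs $(\phi_t,\theta_t)$ with $\norm{\phi_t}\le1$ and $\theta_t\in\Theta$.
Put $U_t=\mu(\ip{\phi_t}{\theta_t})$ and $f_t=\mu(\ip{\phi_t}{\theta^*})$.
Suppose that $\sum_{s<t}h^2(\mu(\ip{\phi_s}{\theta_t}),f_s)\le2\beta$ for every $t$. Then
\begin{enumerate}[label=(\roman*)]
\item $\sum_{t:f_t\ge m/2}(U_t-f_t)^+\le C\iota^2d\sqrt T$;
\item at most $C\iota^4d^2\sqrt\kappa$ indices satisfy both $U_t\ge m$ and $f_t<m/2$.
\end{enumerate}
\end{lemma}

Let $\cT$ record the contexts, random choices and outcomes of the training jobs.
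These jobs are served one after another, so $\cT$ is independent of the arrival indicators.

For a job in Phase 2 or 3 with context $x$ and UCB server $a$, abbreviate $p=p(x)$ and $f=f(x,a)$.
Its \emph{error} is $\zeta=|\widehat p-p|+p-f\in[0,2]$, and $Z$ is its number of rescue attempts.
Set $\eta=\iota^5(d/\sqrt T+H/T)$.

\begin{lemma}\label{lem:train}
Under the hypothesis of Theorem~\ref{thm:upper}, there is an integer $b\le C\iota^4H$ such that a Phase 3 job satisfies $\P(Z>b)\le CT^{-3}$.
Moreover, with probability at least $1-CT^{-3}$ the record $\cT$ is \emph{good}, meaning that the training jobs use at most $\eps T/20$ attempts and that a Phase 3 job satisfies
\[
\E[\zeta+\min\{Z,b\}\mid\cT]\le C\eta .
\]
\end{lemma}

It remains to turn this statement about one job into a statement about the queue.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By enlarging the constant in the hypothesis, we may assume that $L\eta$ is as small as needed.

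\emph{Step 1: coupling.}
Attach to every round $s\ge1$ a \emph{mark}, consisting of a context, a checkpoint index, independent uniform variables $\xi_1,\xi_2,\dots$, and the randomness for rescue attempts.
Given $\cT$, the marks are i.i.d.\ and independent of the arrivals.
Let $G,\widehat G,G^*$ be the first indices $j$ at which $\xi_j$ is at most $f,\widehat p,p$, respectively.
A Phase 3 job arriving in round $s$ uses mark $s$.
It needs $\min\{G,L\}$ ordinary attempts and $Z$ rescue attempts.

Call a mark \emph{typical} if $G=\widehat G=G^*\le L$.
The largest of $f,\widehat p,p$ is at least $m$ and exceeds the smallest by at most $\zeta$.
Considering the first $\xi_j$ below the largest of them gives, for good $\cT$,
\begin{equation}\label{eq:atyp}
\P(\text{atypical}\mid\cT)\le\E[\zeta\mid\cT]/m+T^{-4}\le C\eta .
\end{equation}
Put $Y=G^*$ for a typical mark and $Y=L$ otherwise, and put $Y^+=Y+\min\{Z,b\}$.
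For good $\cT$,
\begin{equation}\label{eq:load}
\lambda\,\E[Y^+\mid\cT]\le\lambda/m+CL\eta\le1-\eps/2 .
\end{equation}

Let $W=\lceil140L\log(T)/\eps^2\rceil$, so that $W\le C\iota^2$ and $W<T/4$.
Let $\cE$ be the event on which all of the following hold:
\begin{itemize}[nosep]
\item $\cT$ is good, and job $2n$ arrives by round $T/2$;
\item the first $T$ marks satisfy $\widehat G,G^*\le L$ and $Z\le b$;
\item $\sum_{s\in I}A(s)Y_s\le(1-\eps/4)|I|$ for all intervals $I\subseteq[T]$ with $|I|\ge W$;
\item $\sum_{s\in I}A(s)Y^+_s\le(1-\eps/4)|I|$ for all intervals $I\subseteq[T]$ with $|I|\ge T/4$.
\end{itemize}
By \eqref{eq:load} and Bernstein's inequality, each interval condition fails with conditional probability at most $\exp(-\eps^2|I|/(35B))\le T^{-4}$, where $B=L$ or $B=L+b$ bounds the summands.
Lemma~\ref{lem:train} and a Chernoff bound for the arrivals then give $\P(\cE^c)\le CT^{-2}$.
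All queues have length at most $T$, so $\cE^c$ contributes at most $C/T$ to each expectation below.

\emph{Step 2: recent empty rounds.}
Consider an auxiliary system that receives in round $s$ the work $A(s)Y_s$, plus the whole work of any training job arriving in that round.
Fix $t\in[3T/4,T]$.
On $\cE$, an interval $I=[s,t-1]$ that contains a training arrival has $|I|\ge T/4$, and hence $\eps|I|/4>\eps T/20$.
Every interval $[s,t-1]$ of length at least $W$ therefore receives less work than its length.
By Lemma~\ref{lem:empty}, the auxiliary system is empty at the start of some round in $[t-W,t]$.

The same argument with $Y^+$ shows that on $\cE$ the actual system is empty at the start of some round in $[3T/4,T]$.

\emph{Step 3: jobs that are not old.}
Let $Q_0$ count the training jobs and the Phase 3 jobs that are not old.
Old jobs do not affect this process.
Define three preemptive priority queues in which \emph{every} arrival uses the mark of its round, with ties broken by arrival order:
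\[
Q_1:\ \text{size }\widehat G,\text{ priority }\widehat p;\qquad
Q_2:\ \text{size }\widehat G,\text{ priority }p;\qquad
Q_3:\ \text{size }G^*,\text{ priority }p .
\]
Then $\E Q_3(T)=\E Q^*(T)$.
Lemma~\ref{lem:oracle}, applied given $\cT$ with success probabilities $\widehat p$, shows that $\E Q_1(T)\le\E Q_2(T)$.

On $\cE$, the work arriving to each of $Q_0,\dots,Q_3$ is at most that arriving to the auxiliary system.
All four are thus empty in a common round of $[T-W,T]$, and hold at most $W$ jobs at time $T$.
If the marks in $[T-W,T-1]$ are also typical, then $Q_0(T)=Q_1(T)$ and $Q_2(T)=Q_3(T)$.
By \eqref{eq:atyp},
\begin{equation}\label{eq:young}
\E Q_0(T)-\E Q^*(T)\le CW^2\eta+C/T .
\end{equation}

\emph{Step 4: old jobs.}
Work on $\cE$, and suppose that a job arriving in round $s$ is present and old at time $T$.
Its mark is atypical.
By Step 2, $s\ge3T/4$, and the ordinary attempts still needed by earlier jobs at time $s$ number at most $LW$.
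While this job is present, no earlier job receives a rescue attempt.
Each round is therefore spent on those ordinary attempts, on the job itself, or on later arrivals.
It follows that $\tau_s\ge T-s$, where
\[
\tau_s=\min\Big\{k\ge1:\ LW+Y_s^++\sum_{u=s+1}^{s+k}A(u)Y_u^+\le k\Big\}.
\]
This is the hitting time of zero for an integer random walk whose steps are at least $-1$.
By \eqref{eq:load} and Wald's identity, its mean given mark $s$ and a good $\cT$ is at most $2(LW+Y_s^+)/\eps$.
The joint law of the mark and $\tau_s$ does not depend on $s$.
Hence, for good $\cT$,
\[
\sum_{s<T}\P(\text{mark $s$ atypical},\ \tau_s\ge T-s\mid\cT)
\le\frac2\eps\,\E[(LW+Y^+)\ind{\text{atypical}}\mid\cT]\le CLW\eta .
\]
Adding this to \eqref{eq:young} gives $R_T\le C\iota^4\eta$.
\end{proof}

\section{Queue length regret lower bound analysis}\label{sec:lower}

Our first lower bound applies to policies that know the horizon.
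All lower bounds in this section remain valid if the policy also knows $\mathcal D$.

\begin{theorem}\label{thm:lower}
There are constants $c_0,c,C$ such that the following holds for $S,K\ge C$, $d\ge S^2$ and $T\ge3$. Put
\[
\underline H=\begin{cases}d^2\sqrt\kappa/S^4,&K\ge S^d,\\ \min\{K,\sqrt\kappa\},&\text{otherwise}.\end{cases}
\]
\begin{enumerate}[label=(\roman*)]
\item If $T\le c_0\underline H$, then $R_T^*\ge cT$. For $K\ge2d$, this remains true with $\cC_0$ in place of $\cC$.
\item If $T>c_0\underline H$, then $R_T^*\ge c\underline H/T$.
\item If $k=\min\{d-1,\lfloor\log_2K\rfloor\}$ and $T\ge k^2$, then $R_T^*\ge ck/\sqrt T$.
\end{enumerate}
\end{theorem}

The rate in (iii) is due to \citet{wise}.
We include a short proof so that all three parts concern the same class.

\begin{remark}\label{rem:match}
Under these hypotheses, suppose that $K\ge S^d$ or $d=\lceil S^2\rceil$.
Then Theorems~\ref{thm:upper} and~\ref{thm:lower} give
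\[
R_T^*=\begin{cases}\Theta(T),&T\le H/\mathrm{polylog},\\ \widetilde\Theta(d/\sqrt T+H/T),&T\ge H\cdot\mathrm{polylog}.\end{cases}
\]
Now consider guarantees that do not depend on $K$, like that of \citet{cutoff}.
Theorem~\ref{thm:upper} and the trivial bound $R_T\le T$ give $R_T^*=\tO(d^3\kappa^{3/4}/\sqrt T)$ at all horizons.
Part (i) at $T=\lfloor c_0\underline H\rfloor$ shows that this coefficient is optimal even on $\cC_0$.
So the coefficient $d^3\kappa^3$ can be lowered to $d^3\kappa^{3/4}$, and the starting horizon $d^2\kappa^2$ to $d^2\kappa^{1/2}$.
Before that horizon the minimax regret is linear.
\end{remark}

The second lower bound shows that small regret at time $T$ must be paid for by congestion at earlier times.

\begin{theorem}\label{thm:tradeoff}
There are constants $c,C$ such that the following holds for $S,K\ge C$, $d\ge S^2$ and $\max\{K,d\}\le B\le c\sqrt\kappa$.
There are instances $\nu_0,\nu_1,\dots,\nu_N\in\cC_0$ such that, for every policy $\pi$ and every $T\ge3$,
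\[
\sum_{t=1}^T\min\{1,R_t(\pi;\nu_0)\}\le B
\qquad\Longrightarrow\qquad
\max_{y\in[N]}R_T(\pi;\nu_y)\ge\frac{cK}B .
\]
\end{theorem}

\begin{corollary}\label{cor:anytime}
Let $S$ be sufficiently large, $d=\lceil S^2\rceil$ and $K=\lfloor\kappa^{1/3}\rfloor$.
For every policy $\pi$ there is a time $t\in[cK^{3/2},K^2]$ such that
\[
\sup_{\nu\in\cC_0}R_t(\pi;\nu)\ \ge\ \widetilde\Omega(\kappa^{1/6})\,R_t^*\ \ge\ \widetilde\Omega(t^{1/4})\,R_t^* .
\]
\end{corollary}

For example, at $T=K^2$ Algorithm~\ref{alg} has regret $\tO(T^{-1/2})$.
In contrast, a policy whose earlier regrets, capped at one, average at most $cT^{-1/4}$ on every instance has worst-case regret $\Omega(T^{-1/4})$ at $T$.
This is consistent with the anytime bound of \citet{wise}, which exceeds $T$ at these horizons.

\subsection[Proof of the minimax lower bound]{Proof of Theorem~\ref{thm:lower}}

We first describe the features and parameters.
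Let
\[
z_0=\log\frac m{1-m},\qquad z_1=z_0+3,\qquad\rho=\frac S2-|z_1|-2,\qquad q=e^{z_1-\rho}.
\]
Then $c/\sqrt\kappa\le q\le C/\sqrt\kappa$, and $d-1\ge\rho^2$.
For $u,v\in\R^{d-1}$ with $\norm u=1$, define
\[
\psi(u)=\frac{(1,u)}{\sqrt2},\qquad\theta(v)=\sqrt2\,(z_1-\rho,\ \rho v),\qquad\phi_0=\frac{(z_0,0)}{\sqrt2\,(z_1-\rho)} .
\]
Under $\theta(v)$, a server with feature $\psi(u)$ succeeds with probability
\begin{equation}\label{eq:F}
F(u,v)=\mu(z_1-\rho+\rho\ip uv)\le q\,e^{\rho\ip uv}.
\end{equation}
A server with feature $\phi_0$ succeeds with probability $m$ for every $v$, and $\norm{\phi_0}\le1$ for large $S$.
If $\norm v\le1+2/\rho$, then $\norm{\theta(v)}\le2\rho+\sqrt2(|z_1|+2)\le S$.

The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:code}
For every power of two $N\ge2$, there are unit vectors $u_1,\dots,u_N\in\R^{d-1}$ such that $N^{-1}\sum_yF(u_j,u_y)\le N^{-1}+2q$ for all $j$.
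If $N\ge d$, they also satisfy $N^{-1}\sum_y\psi(u_y)\psi(u_y)^{\mathsf T}\succeq I/(2d)$.
\end{lemma}

Consider a context $x_{\rm h}$ and a prior on $v$.
Let $\cG$ be the event that $\theta(v)\in\Theta$ and $p(x_{\rm h})\ge m$.
An \emph{exposure rule} is a stopping rule based on the servers and outcomes of the attempts on $x_{\rm h}$.
Attempts that begin before it stops are called \emph{blind}.
We call the context and prior \emph{$(M,\Gamma)$-hard} if $\P(\cG)\ge1/2$ and some exposure rule has the following two properties, for every adaptive strategy making a bounded number of attempts:
\begin{enumerate}[label=(\alph*),nosep]
\item each blind attempt has posterior success probability at most $1/\Gamma$;
\item $\P(\text{exposure})\le\E[\text{number of successful blind attempts}]/M$.
\end{enumerate}
Informally, learning $v$ requires $M$ successes, and each success costs $\Gamma$ attempts.

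\begin{lemma}\label{lem:hard}
There is an absolute constant $c_*\in(0,1/3]$ such that, under the hypotheses of Theorem~\ref{thm:lower}, an $(M,\Gamma)$-hard pair exists with
\[
M\ge c_*,\qquad\Gamma\ge c\min\{K,\sqrt\kappa\},\qquad c\underline H\le M\Gamma\le C\underline H .
\]
If $K\ge2d$, then also $K^{-1}\sum_a\phi(x_{\rm h},a)\phi(x_{\rm h},a)^{\mathsf T}\succeq I/(8d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the pair from Lemma~\ref{lem:hard}, and choose $c_0$ so that $c_0\underline H\le\lambda mM\Gamma/24$.
By enlarging $C$, we may take $\Gamma$ larger than any given constant.
In (i) and (ii), we bound the regret averaged over the prior conditioned on $\cG$.
This conditioning at most doubles the expectation of a nonnegative variable.

\emph{Part (i).}
Let every job have context $x_{\rm h}$.
Before time $T$, the expected number of successful blind attempts is at most $T/\Gamma$.
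Exposure therefore has probability at most $T/(M\Gamma)$.
Given $\cG$, the expected number of departures is at most
\[
2T\Big(\frac1\Gamma+\frac T{M\Gamma}\Big)\le\frac{\lambda mT}6 .
\]
The oracle's queue is nonempty with probability at least $\lambda$ in each of rounds $2,\dots,T-1$.
It thus has at least $\lambda m(T-2)\ge\lambda mT/3$ expected departures, and the regret is at least $\lambda mT/6$.

\emph{Part (ii).}
Let an arriving job have context $x_{\rm h}$ with probability $\omega=M/(8T)\le C/\Gamma\le1$.
Call these jobs hard.
All other jobs are easy, and have feature $\phi_0$ on every server.
Easy jobs carry no information about $v$.
Let $J=\lfloor\min\{c_*\Gamma/16,\,T-1\}\rfloor$, so that $J\ge c\Gamma$.

Condition on a hard arrival in a given round $t\in[T-J,T-1]$, an event independent of $v$.
The successful blind attempts through round $t$ are no more numerous than the earlier hard arrivals, whose mean is at most $M/8$.
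Those in rounds $t+1,\dots,T-1$ have mean at most $J/\Gamma\le M/16$.
So exposure occurs before time $T$ with probability at most $3/16$.
The given job departs in a blind attempt before time $T$ with probability at most $J/\Gamma\le1/16$.
Given $\cG$, it is therefore present at time $T$ with probability at least $1/2$.
Summing over $t$, the policy holds at least $\lambda\omega J/2$ hard jobs on average.

For $v\in\cG$, compare with the policy $\pi'$ that knows $v$, uses best servers and gives priority to easy jobs.
Easy jobs are identical, so a coupling with one shared uniform variable per round shows that no policy holds fewer easy jobs than $\pi'$ in expectation.

Under $\pi'$, job sizes can be bounded by i.i.d.\ geometric variables of mean $1/m$ that are independent of the contexts.
A hard job arriving in round $t$ is present at time $T$ only if the system with these larger sizes is nonempty throughout $[t+1,T]$.
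Since $\lambda/m<1$, Lemma~\ref{lem:empty} and a Chernoff bound show that the latter event has probability at most $Ce^{-c(T-t)}$.
It is independent of the contexts, so $\pi'$ holds at most $C\omega$ hard jobs in expectation.
By Lemma~\ref{lem:oracle}, the oracle does at least as well as $\pi'$.
The average regret is thus at least
\[
\omega(\lambda J/2-C)\ge c\,\omega\Gamma\ge c\underline H/T .
\]

\emph{Part (iii).}
Use one context whose servers have features $\psi(a/\sqrt k)$, $a\in\{\pm1\}^k$, padding with zeros and repeating servers as needed.
Let $\theta^*=\sqrt2(z_0,\sqrt{k/T}\,v)\in\Theta$, with $v$ uniform on $\{\pm1\}^k$.
The logits are $z_0+\ip av/\sqrt T\in[z_0-1,z_0+1]$, and the largest exceeds $z_0$.

Condition on $A(T-2)=1$.
Flipping one coordinate of $v$ changes each logit by $2/\sqrt T$, and so contributes relative entropy at most $1/(2T)$ per round.
By Pinsker's inequality, each coordinate of $a_{T-1}$ differs from that of $v$ with probability at least $1/4$.
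Hence $\E[g_{T-1}]\ge ck/\sqrt T$, and Lemma~\ref{lem:oracle} applies.
\end{proof}

\subsection[Proof of the horizon separation]{Proofs of Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:anytime}}

In this construction every context has a safe server.
A better server is hidden among the many risky ones, and searching for it lengthens the queue.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Choose powers of two $N\in[16B/m,32B/m)$ and $K'\in(K/4,K/2]$.
If the constant in $B\le c\sqrt\kappa$ is small enough, then $q\le1/N\le m/2$.
Divide the vectors of Lemma~\ref{lem:code} evenly among $N/K'$ equally likely contexts.
Each context has $K'$ \emph{risky} servers with the corresponding features $\psi(u_j)$.
Its other servers are \emph{safe}, with feature $\phi_0$.

Let $\nu_0$ have parameter $\theta(0)$, and let $\nu_y$ have parameter $\theta(u_y)$.
The safe servers ensure Assumption~\ref{ass:slack}.
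Since $N\ge d$ and $K'>K/4$, all these instances belong to $\cC_0$.

Under $\nu_0$, a risky attempt succeeds with probability at most $q$, and so has $g_t\ge m/2$.
By Lemma~\ref{lem:oracle}, the attempt in round $t$ is risky with probability at most $(2/m)\min\{1,R_{t+1}(\pi;\nu_0)\}$.
The hypothesis thus allows at most $2B/m$ risky attempts before time $T$ in expectation.

Draw $y$ uniformly from $[N]$.
Couple the runs under $\nu_0$ and $\nu_y$ by sharing the arrivals, the policy's randomness and one uniform variable per round.
The run under $\nu_0$ is independent of $y$.
The two runs agree at least until a risky attempt succeeds in one of them.
By Lemma~\ref{lem:code}, a risky server chosen in the $\nu_0$ run has average success probability at most $3/N$ under $\nu_y$.
So the runs separate during rounds $1,\dots,T-2$ with probability at most $(2B/m)(3/N+q)\le1/2$.

Let $\cE$ be the event that they agree through round $T-2$ and that a job whose context contains $u_y$ arrives at the end of that round.
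This arrival is independent of the earlier attempts, so $\P(\cE)\ge\lambda K'/(2N)$.
On $\cE$, both runs make the same choice in round $T-1$, and under $\nu_y$ a pair with success probability $\mu(z_1)>m$ is available.

Let $X=F(u_j,u_y)$ if the $\nu_0$ run chooses the risky feature $\psi(u_j)$ in round $T-1$, and let $X=0$ if it makes no risky attempt.
In the $\nu_y$ run, we then have $g_{T-1}\ge(\mu(z_1)-m)\mathbf 1_{\cE}-X$.
Lemma~\ref{lem:oracle} gives
\[
\frac1N\sum_yR_T(\pi;\nu_y)\ \ge\ \frac{(\mu(z_1)-m)\lambda K'}{2N}-\frac3N\ \ge\ \frac{cK}B
\]
for $K\ge C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
Apply Theorem~\ref{thm:tradeoff} with $T=K^2$ and $B=cK^{3/2}$.
For large $S$, Theorem~\ref{thm:upper} applies at every $t\in[B/2,T]$ and gives $R_t^*=\tO(t^{-1/2}+K/t)=\tO(K/t)$.

If the sum in Theorem~\ref{thm:tradeoff} is at most $B$, then some $\nu_y$ has $R_T(\pi;\nu_y)\ge c\sqrt K\cdot K/T$.
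Otherwise $\sum_{B/2<t\le T}R_t(\pi;\nu_0)>B/2$, so some $t$ in this range satisfies
\[
R_t(\pi;\nu_0)\ge\frac B{2t\log T}=\widetilde\Omega(\sqrt K)\cdot\frac Kt .
\]
Finally, $\sqrt K\ge c\kappa^{1/6}$ and $\sqrt K\ge t^{1/4}$.
\end{proof}

\section{Conclusion}

Curvature limits contextual queueing bandits through a critical horizon, which has order $d^2\sqrt\kappa$ when there are sufficiently many servers.
The minimax regret is linear before this horizon, and $\kappa$ enters polynomially only through a $1/T$ term after it.
With fewer servers, a known horizon makes early exploration nearly free, and no anytime policy can match the resulting regret.

Several questions remain.
We have not optimized the dependence on $\lambda$ and $\eps$, and our lower bounds require $d\ge S^2$.
For general $K$ the bounds differ by factors polynomial in $d$.
The instances in Theorem~\ref{thm:lower}(ii) need not lie in $\cC_0$, so strong feature diversity might reduce the $1/T$ term.
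We also have not shown that an anytime policy can attain the ratio $\kappa^{1/6}$.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abeille et~al.(2021)]{abeille} M.~Abeille, L.~Faury, and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem[Bae et~al.(2026)]{bkl} S.~Bae, G.~Kang, and D.~Lee. Queue length regret bounds for contextual queueing bandits. arXiv:2601.19300, 2026.
\bibitem[Bae and Lee(2026a)]{cutoff} S.~Bae and D.~Lee. Algorithm for contextual queueing bandits with rate-optimal queue length regret. arXiv:2606.09668, 2026.
\bibitem[Bae and Lee(2026b)]{wise} S.~Bae and D.~Lee. Learning while scheduling jobs under context-dependent service rates: An anytime rate-optimal algorithm. arXiv:2610.06006, 2026.
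\bibitem[Bakhtiari et~al.(2025)]{eluder} A.~Bakhtiari, A.~Ayoub, S.~Robertson, D.~Janz, and C.~Szepesv\'ari. Eluder dimension: localise it! \emph{NeurIPS}, 2025. arXiv:2601.09825.
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Bubeck et~al.(2009)]{bms} S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in multi-armed bandits problems. \emph{ALT}, 2009.
\bibitem[Buyukkoc et~al.(1985)]{bvw} C.~Buyukkoc, P.~Varaiya, and J.~Walrand. The $c\mu$ rule revisited. \emph{Adv. Appl. Probab.}, 17, 1985.
\bibitem[Cesa-Bianchi et~al.(2004)]{ccg} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem[Dong et~al.(2019)]{dmv} S.~Dong, T.~Ma, and B.~Van Roy. On the performance of Thompson sampling on logistic bandits. \emph{COLT}, 2019.
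\bibitem[Faury et~al.(2020)]{faury} L.~Faury, M.~Abeille, C.~Calauz\`enes, and O.~Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem[Foster et~al.(2021)]{frsx} D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. \emph{COLT}, 2021.
\bibitem[Freund et~al.(2023)]{flw} D.~Freund, T.~Lykouris, and W.~Weng. The transient cost of learning in queueing systems. arXiv:2308.07817, 2023.
\bibitem[Gilbert(1966)]{gilbert} E.~G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control}, 4, 1966.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jun et~al.(2021)]{jun} K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. \emph{ICML}, 2021. arXiv:2011.11222.
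\bibitem[Krishnamurthy et~al.(2023)]{kzab} S.~K. Krishnamurthy, R.~Zhan, S.~Athey, and E.~Brunskill. Proportional response: Contextual bandits for simple and cumulative regret minimization. \emph{NeurIPS}, 2023.
\bibitem[Krishnasamy et~al.(2016)]{krishnasamy} S.~Krishnasamy, R.~Sen, R.~Johari, and S.~Shakkottai. Regret of queueing bandits. \emph{NeurIPS}, 2016.
\bibitem[Lee et~al.(2024)]{lyj} J.~Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024.
\bibitem[Liu et~al.(2026)]{liu} S.~Liu, A.~Bakhtiari, A.~Ayoub, B.~Hao, and C.~Szepesv\'ari. Learning what to recommend: Minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.
\bibitem[Rajaraman et~al.(2024)]{ridge} N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Ann. Statist.}, 52, 2024.
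\bibitem[Zhang(2006)]{zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
\end{thebibliography}

\appendix

\section{Related work}

\paragraph{Queueing and contextual queueing bandits.}
\citet{krishnasamy} identified an early stage of growing regret followed by a late stage of decay.
\citet{flw} quantified the transient cost of learning in terms of the number of servers.
The dependence on $K$ in Theorem~\ref{thm:lower}(i) is of the same kind.
In the contextual model, the closest results are those of \citet{cutoff} and \citet{wise}.
The latter paper also proves a lower bound that grows as the slack decreases, a dependence we do not study.

\paragraph{Logistic bandits.}
\citet{faury} and \citet{abeille} confined $\kappa$ to an additive term in cumulative regret, of order $d^2\kappa$ for general action sets.
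Lemma~\ref{lem:count} replaces that term by $d^2\sqrt\kappa$ when the best success probability is bounded below.
Hiding a good action among nearly uninformative ones is an established idea \citep{dmv,jun}, and the logit $-S/2$ appears in the eluder dimension lower bound of \citet{eluder}.
Our instances refine this idea to obtain the exponent $1/2$ together with the factor $d^2$.
\citet{ridge} study burn-in periods for nonlinear bandits by information-theoretic methods.
Likelihood-ratio confidence sets and their Hellinger analysis are standard \citep{zhang,lyj}.

\paragraph{Simple and cumulative regret.}
The conflict between these two objectives goes back to \citet{bms}.
\citet{kzab} study it for general contextual classes, and \citet{liu} study simple regret in logistic bandits.
Placing a better action in one of many contexts is a device used by \citet{frsx}.
Theorem~\ref{thm:tradeoff} realizes it in a logistic model of polylogarithmic dimension with diverse features, and expresses both sides of the trade-off in queue lengths.

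\section[Deferred proofs for the upper bound]{Deferred proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection[Proof of the counting lemma]{Proof of Lemma~\ref{lem:count}}

Put $z_t=\ip{\phi_t}{\theta^*}$, $\Delta_t=\ip{\phi_t}{\theta_t-\theta^*}$ and $V_t=I+\sum_{s<t}\dot\mu(z_s)\phi_s\phi_s^{\mathsf T}$.
Lemma~\ref{lem:hell} and the hypothesis give $\norm{\theta_t-\theta^*}_{V_t}^2\le CS^2\beta$.
By Cauchy--Schwarz and Lemma~\ref{lem:std}(a),
\begin{equation}\label{eq:pot}
\sum_t\dot\mu(z_t)\min\{1,\Delta_t^2\}
\le CS^2\beta\sum_t\min\{1,\dot\mu(z_t)\norm{\phi_t}^2_{V_t^{-1}}\}\le C\iota^4d^2 .
\end{equation}

\emph{Part (i).}
If $\Delta_t\ge0$, then $1-U_t\ge e^{-\Delta_t}(1-f_t)$.
When also $f_t\ge m/2$, this yields
\[
U_t-f_t\le(1-f_t)\min\{1,\Delta_t\}\le(2/m)\,\dot\mu(z_t)\min\{1,\Delta_t\}.
\]
Now sum, and use Cauchy--Schwarz and \eqref{eq:pot}.

\emph{Part (ii).}
Let $r=(S+13+\log(1/m))/2$, so that $e^r\le C\sqrt\kappa$.
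Every index to be counted has $z_t<0$ and $\Delta_t\ge\log2$.
Those with $z_t\ge-r$ have $\dot\mu(z_t)\ge e^{-r}/4$.
By \eqref{eq:pot}, there are at most $C\iota^4d^2\sqrt\kappa$ of them.

The remaining indices satisfy $f_t\le e^{-r}$.
List them in increasing order, and cut the list into blocks of size $k=\lceil\beta e^r\rceil$.
Let $\bar\phi_i$ be the average feature in the $i$th full block.
If $t$ belongs to a later block, then Lemma~\ref{lem:hell} gives
\[
\frac1k\sum_{s\in\text{block }i}\mu(\ip{\phi_s}{\theta_t})\le2e^{-r}+\frac{4\beta}k\le6e^{-r}.
\]
We have $z+r\le e^r\mu(z)$ for every $z\le S$.
For $z\le0$ this follows from $\mu(z)\ge e^z/2$ and $y\le e^y/2$.
For $0<z\le S$ it follows from $z+r\le3r\le e^r/2$.
Consequently $\ip{\bar\phi_i}{\theta_t}\le6-r$.
On the other hand, $U_t\ge m$ implies $\ip{\phi_t}{\theta_t}\ge\log m$.

Let $w$ be any convex combination of the averages of blocks preceding that of $t$. Then
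\[
\ip{\phi_t-2w}{\theta_t}\ge\log m+2r-12=S+1 .
\]
Since $\norm{\theta_t}\le S$, we get $\norm{\phi_t-2w}\ge1+1/S$.
Squaring and using $\norm{\phi_t}\le1$ gives
\begin{equation}\label{eq:descent}
\ip{\phi_t-w}{w}\le-\frac1{2S}.
\end{equation}

We finish with a minimum-norm iteration in the style of \citet{gilbert}.
Set $w_1=\bar\phi_1$ and $w_{i+1}=w_i+(\bar\phi_{i+1}-w_i)/(8S)$.
Averaging \eqref{eq:descent} over block $i+1$, with $w=w_i$, shows that
\[
\norm{w_{i+1}}^2\le\norm{w_i}^2-\frac1{8S^2}+\frac4{64S^2}=\norm{w_i}^2-\frac1{16S^2}.
\]
As $\norm{w_1}\le1$, there are at most $16S^2+1$ full blocks.
The list therefore has at most $(16S^2+2)k\le C\iota^3d\sqrt\kappa$ entries. \qed

\subsection[Proof of the training lemma]{Proof of Lemma~\ref{lem:train}}

We apply Lemma~\ref{lem:lik} and Lemma~\ref{lem:mart}, the latter with $\delta=T^{-4}$, a bounded number of times.
All statements below hold on the intersection of the resulting events.
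For a UCB learner, Lemma~\ref{lem:lik} shows that during its first $T$ observations the set \eqref{eq:conf} contains $\theta^*$ and the hypothesis of Lemma~\ref{lem:count} holds.

\emph{Rescue learners.}
Call a rescue attempt \emph{poor} if its success probability, given the past and the context, is below $m/4$.
At most $C\iota^4H$ of a learner's first $T$ attempts are poor.
With many servers, this follows from Lemma~\ref{lem:count}(ii), because $U\ge p\ge m$.

With few servers, suppose that \eqref{eq:mix} is within $m/4$ of the truth on every server.
The greedy server then has success probability at least $m/2$, so the attempt is not poor.
Each poor attempt therefore adds at least $(m/4)^2/(2K)$ to the Hellinger sum in Lemma~\ref{lem:lik}(b).
There are at most $32K\beta/m^2\le C\iota H$ such attempts.

Suppose that a rescue learner needs $t'$ attempts to complete its first $k$ jobs, and put $t=\min\{t',T\}$.
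Lemma~\ref{lem:mart} gives $(m/4)(t-C\iota^4H)\le2k+8\log T$. Thus, simultaneously for all $k\le n$,
\begin{equation}\label{eq:rescue}
t'\le8k/m+C\iota^4H .
\end{equation}
Here $t=t'$ because the right-hand side is less than $T$.

\emph{Bad jobs.}
With many servers, call a Phase 2 job \emph{bad} if $f<m/2$.
Lemma~\ref{lem:count}(ii) bounds the number of bad jobs by $C\iota^4H$.

With few servers, call it bad if $\max_a|f_{\widetilde\theta}(x,a)-f(x,a)|>m/8$.
Apply Lemma~\ref{lem:lik}(a) to the i.i.d.\ first attempts of Phase 1, at $\theta=\widetilde\theta$.
Together with Lemma~\ref{lem:hell}, this shows that a fresh context is bad with probability at most $64K\beta/(m^2n)$.
Lemma~\ref{lem:mart} again bounds the number of bad jobs by $C\iota^4H$.
For any other job, $\cS(x)$ contains a best server, and each of its members has success probability at least $p-m/2$.

In both cases, a job that is not bad has $f\ge m/2$, $U\ge p$ and $\zeta=U-f$.
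Lemma~\ref{lem:count}(i) gives
\begin{equation}\label{eq:err}
\sum_{\text{Phase 2}}\zeta\le C\iota^2d\sqrt T+C\iota^4H .
\end{equation}
A job with $f\ge m/2$ fails $L$ times with probability at most $T^{-4}$.
Outside a further event of probability $T^{-3}$, only bad jobs are rescued.
Then \eqref{eq:rescue} gives $\sum_{\text{Phase 2}}Z\le b$ for a deterministic integer $b\le C\iota^4H$.

\emph{Total work.}
By \eqref{eq:rescue}, Phase 1 uses at most $n+8n/m+C\iota^4H$ attempts.
In Phase 2, Lemma~\ref{lem:mart} bounds the ordinary attempts with $f\ge m/2$ by $4n/m+C\iota$.
The other attempts number at most $CL\iota^4H+b$.
The total is at most $13n/m+C\iota^5H\le\eps T/20$.

\emph{Replay.}
Let $\mathcal H_{i-1}$ be the record of the jobs before job $n+i$, and let $(\zeta_i,Z_i)$ belong to job $n+i$.
Given $\cT$, the pair $(\zeta,Z)$ of a Phase 3 job using checkpoint $i$ has the law of $(\zeta_i,Z_i)$ given $\mathcal H_{i-1}$.
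Hence $\P(Z>b)=n^{-1}\sum_i\P(Z_i>b)\le CT^{-3}$.
Finally, Lemma~\ref{lem:mart} and \eqref{eq:err} give
\begin{align*}
\E[\zeta+\min\{Z,b\}\mid\cT]
&=\frac1n\sum_{i=1}^n\E[\zeta_i+\min\{Z_i,b\}\mid\mathcal H_{i-1}]\\
&\le\frac2n\Big(\sum_{i=1}^n\zeta_i+b+4(b+2)\log T\Big)\le C\eta .
\end{align*}
This proves the lemma. \qed

\section[Deferred proofs for the lower bounds]{Deferred proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection[Proof of the code lemma]{Proof of Lemma~\ref{lem:code}}

Identify $[N]$ with $\mathbb F_2^{\log_2N}$, and let $k=\min\{d-1,N-1\}$.
Sample nonzero elements $\gamma_1,\dots,\gamma_k$ uniformly without replacement.
Define $u_y=k^{-1/2}((-1)^{\gamma_i\cdot y})_{i\le k}$, padded with zeros.
The product $\ip{u_j}{u_y}$ depends only on $j+y$.
By \eqref{eq:F}, it suffices to find a choice for which the average of $e^{\rho\ip{u_0}{u_y}}$ over $y\ne0$ is at most $2$.

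If $k=N-1$, all these inner products equal $-1/k$, and we are done.
Otherwise $k=d-1\ge\rho^2$.
For $y\neq0$, the product $\ip{u_0}{u_y}$ is the average of $k$ signs drawn without replacement from a population with negative mean.
The expectation of a convex function of such a sum is at most its value under sampling with replacement \citep[Theorem~4]{hoeffding}.
Hence $\E e^{\rho\ip{u_0}{u_y}}\le e^{\rho^2/(2k)}<2$, and a suitable choice exists.

If $N\ge d$, then $k=d-1$.
Orthogonality of distinct characters shows that the average of $\psi(u_y)\psi(u_y)^{\mathsf T}$ is $\frac12\operatorname{diag}(1,I/k)\succeq I/(2d)$. \qed

\subsection[Proof of the hard context lemma]{Proof of Lemma~\ref{lem:hard}}

Write $\alpha_j$ for the posterior success probability of the $j$th attempt on $x_{\rm h}$.
The expected number of successful blind attempts equals $\E\sum_{j\text{ blind}}\alpha_j$.

\emph{Case $K<S^d$.}
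Take a power of two $N\in(K/2,K]$ and the vectors of Lemma~\ref{lem:code}.
Give the first $N$ servers the features $\psi(u_j)$, and give the rest $\psi(u_1)$.
Let $v=u_y$ with $y$ uniform, so that $\P(\cG)=1$.
If $K\ge2d$, then $N\ge d$, and the diversity claim follows.

Declare exposure after the first success, or as soon as $\sum_{i\le j}\alpha_i\ge1/2$.
Before exposure, all attempts have failed.
The prior average of their likelihood is then $\prod_i(1-\alpha_i)\ge1/2$, so the posterior is at most twice the prior.
Thus (a) holds with $1/\Gamma=2(N^{-1}+2q)$.
By Markov's inequality, exposure has probability at most $3\,\E\sum_{j\text{ blind}}\alpha_j$.
So (b) holds with $M=1/3$.

\emph{Case $K\ge S^d$.}
Let $k=d-1$ and $v\sim N(0,I/k)$.
Take a $\rho^{-1/2}$-net of the unit sphere in $\R^k$, of size at most $(1+2\sqrt\rho)^k\le K/2$.
Assign one server with feature $\psi(u)$ to each net point $u$.
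Let the other servers cycle through $\psi(\pm e_1),\dots,\psi(\pm e_k)$.
Complete cycles occupy at least $K/4$ servers, which gives the diversity claim.

Since $\Var\norm v^2=2/k\le2/\rho^2$, we have $|\norm v-1|\le2/\rho$ with probability at least $1/2$.
In that case $\theta(v)\in\Theta$, and some server has logit at least
\[
z_1-\rho+(\rho-2)\Big(1-\frac1{2\rho}\Big)\ge z_0 .
\]
Hence $\P(\cG)\ge1/2$.

Let $\bar v$ be the posterior mean, and declare exposure once $\norm{\bar v}>1/\rho$.
The logistic likelihood is log-concave in $v$, so Lemma~\ref{lem:std}(b) applies to every posterior.

Consider a blind attempt with feature $\psi(u)$.
Write $F=F(u,v)$ and $\alpha=\E F$, with moments taken under the current posterior.
By \eqref{eq:F} and Lemma~\ref{lem:std}(b),
\[
\alpha\le e^{3/2}q\le5q\le\tfrac12,\qquad\E F^2\le e^4q^2 .
\]
This proves (a) with $\Gamma=1/(5q)$.
The variable $\rho\ip uv$ has mean at least $-1$ and variance at most $1$.
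It is therefore at least $-3$ with probability at least $3/4$, which gives $\alpha\ge\frac38e^{-3}q\ge q/60$.

An outcome $D\in\{0,1\}$ changes $\bar v$ by $\Cov(v,F)(D-\alpha)/(\alpha(1-\alpha))$.
Using Cauchy--Schwarz, the variance bound of Lemma~\ref{lem:std}(b) twice, and $\norm{\nabla_vF}\le\rho F$, we obtain
\[
\norm{\Cov(v,F)}^2\le\frac{\Var F}k\le\frac{\rho^2\,\E F^2}{k^2}.
\]
The conditional mean square of the change in $\bar v$ is thus at most $C_*\rho^2\alpha/k^2$, with $C_*$ absolute.
The posterior mean, stopped at exposure, is a martingale starting from $0$.
Markov's inequality for its final squared norm gives
\[
\P(\text{exposure})\le\frac{C_*\rho^4}{k^2}\,\E\sum_{j\text{ blind}}\alpha_j .
\]
Since $k^2/\rho^4\ge d^2/S^4\ge1$, property (b) holds with $M=c_*d^2/S^4$, where $c_*=\min\{1/3,1/C_*\}$. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
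Fix a horizon $T$, condition on all arrivals, and reveal them to the policy.
We show by backward induction that the oracle minimizes $\E Q(T)$ from every state.
Ties do not affect the law of its queue length, so we may regard it as a fixed priority rule.

Suppose that it is optimal from round $t+1$.
Under a fixed priority rule, with sizes attached to jobs, adding a job never makes another job leave earlier.
So whichever job is served in round $t$, a best server should be used.

Let $i$ be the top-priority job.
Consider serving another job $j$ in round $t$ and following the oracle afterwards.
Let $\sigma>t$ be the first round in which $i$ is served.
In between, only later arrivals of higher priority than $i$ are served, so $\sigma$ is independent of the outcomes of $i$ and $j$.
Exchange the attempts in rounds $t$ and $\sigma$, keeping each outcome with its job.
If $\sigma<T$, the state at time $T$ is unchanged.
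If $\sigma\ge T$, the expected queue length decreases by the difference between the two success probabilities, which is nonnegative.
This completes the induction and shows that $R_T\ge0$.

Now change a given policy so that it picks a best pair in round $t$.
This lowers $\E Q(t+1)$ by $\E[g_t]$, and the new policy still has nonnegative regret.
\end{proof}

\begin{lemma}\label{lem:empty}
Consider an initially empty system that receives integer work $w_s\geq0$ at the end of round $s$ and completes one unit in each nonempty round.
If it is nonempty at the start of every round in $[t-k,t]$, then some interval $I=[s,t-1]$ with $|I|>k$ satisfies $\sum_{u\in I}w_u\ge|I|$.
\end{lemma}

\begin{proof}
Let $s<t-k$ be the last round before $t$ that starts empty.
The work present at time $t$ is $\sum_{u=s}^{t-1}w_u-(t-s-1)$, and this is at least $1$.
\end{proof}

\begin{lemma}\label{lem:hell}
For $u,v\in(0,1)$, we have $(u-v)^2\le h^2(u,v)$ and $u\le2v+2h^2(u,v)$.
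For $|z|,|z'|\le S$, we have $\dot\mu(z')(z-z')^2\le412S^2h^2(\mu(z),\mu(z'))$.
\end{lemma}

\begin{proof}
Applying $(\sqrt u+\sqrt v)^2\le2(u+v)$ to both terms of $h^2$ gives
\[
h^2(u,v)\ge\frac{(u-v)^2}{(u+v)(2-u-v)}\ge(u-v)^2 .
\]
The second claim follows from $\sqrt u\le\sqrt v+h(u,v)$.

For the third, put $u=\mu(z)$ and $v=\mu(z')$.
If $|z-z'|\le1$, then $|u-v|\ge\dot\mu(z')|z-z'|/e$, and the denominator above is at most $(1+e)^2\dot\mu(z')$.
Also, $h^2$ increases as $z$ moves away from $z'$.
So in all cases $h^2\ge\dot\mu(z')\min\{1,(z-z')^2\}/103$.
Now use $|z-z'|\le2S$.
\end{proof}

\begin{lemma}\label{lem:lik}
Let $(\phi_t,D_t)$ be adapted to $(\mathcal F_t)$, with $\norm{\phi_t}\le1$.
Suppose that, given $\mathcal F_{t-1}$ and $\phi_t$, the outcome $D_t$ is Bernoulli with mean $f_t=\mu(\ip{\phi_t}{\theta^*})$.
Let $\ell_t$ be the log-likelihood of the first $t$ observations.
Each of the following holds with probability at least $1-T^{-4}$, simultaneously for all $t\le T$.
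\begin{enumerate}[label=(\alph*)]
\item For all $\theta\in\Theta$, \ $\ell_t(\theta)-\ell_t(\theta^*)+\sum_{s\le t}\E[h^2(\mu(\ip{\phi_s}\theta),f_s)\mid\mathcal F_{s-1}]\le\beta$.
\item If $\widehat f_s$ is the prediction \eqref{eq:mix} at $\phi_s$, based on $\ell_{s-1}$, then $\sum_{s\le t}\E[h^2(\widehat f_s,f_s)\mid\mathcal F_{s-1}]\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any predictions determined by $\mathcal F_{s-1}$ and $\phi_s$.
Let $\widehat\ell_t$ be their log-likelihood, and let $\Sigma_t$ be the corresponding sum of conditional expectations of $h^2$.
The square root of the one-step likelihood ratio against the truth has conditional mean $1-\frac12\E[h^2\mid\mathcal F_{s-1}]$.
Hence $\exp(\frac12(\widehat\ell_t-\ell_t(\theta^*)+\Sigma_t))$ is a supermartingale.
By Ville's inequality, with probability at least $1-\delta$,
\[
\widehat\ell_t-\ell_t(\theta^*)+\Sigma_t\le2\log(1/\delta)\quad\text{for all }t.
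\]
For (a), take a union bound over $\cN$.
Both the one-step log-likelihood and $h^2$ are $1$-Lipschitz in the logit, so passing from $\cN$ to $\Theta$ costs at most $2$.
For (b), the likelihood of the mixture telescopes:
\[
\widehat\ell_t=\log\Big(|\cN|^{-1}\sum_{\theta\in\cN}e^{\ell_t(\theta)}\Big)\ge\ell_t(\theta^*)-1-\log|\cN| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_s\in[0,B]$ be adapted, with conditional means $\bar X_s$.
Each of the following holds for all $t$ with probability at least $1-\delta$:
\[
\sum_{s\le t}\bar X_s\le2\sum_{s\le t}X_s+2B\log(1/\delta),\qquad
\sum_{s\le t}X_s\le2\sum_{s\le t}\bar X_s+B\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$.
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$.
So $\exp\sum_{s\le t}(\bar X_s/2-X_s)$ and $\exp\sum_{s\le t}(X_s-2\bar X_s)$ are supermartingales, and Ville's inequality applies.
\end{proof}

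We also use two published results.

\begin{lemma}\label{lem:std}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textup{\citep[Lemma~11]{aps}} If $y_t\in\R^d$, $\norm{y_t}\le1$ and $V_t=I+\sum_{s<t}y_sy_s^{\mathsf T}$, then $\sum_{t\le T}\min\{1,\norm{y_t}_{V_t^{-1}}^2\}\le2d\log(1+T/d)$.
\item \textup{\citep[Theorem~4.1]{bl}} If $v$ has density proportional to $e^{-V}$ with $\nabla^2V\succeq kI$, then $\Var F(v)\le\E\norm{\nabla F(v)}^2/k$ for smooth Lipschitz $F$.
Consequently, $\E e^{\ip y{v-\E v}}\le e^{\norm y^2/(2k)}$ for every $y$.
\end{enumerate}
\end{lemma}

The consequence in (b) holds because exponential tilting preserves the hypothesis, so the Hessian of the log moment generating function is at most $I/k$.

\end{document}
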